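\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hN}{\hat{N}}
\newcommand{\ps}{p_{\mathrm{succ}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\textbf{Strong converse for the classical capacity of every finite-mode bosonic channel under a maximum photon number constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a strong converse for the classical capacity of every memoryless quantum channel whose input consists of finitely many bosonic modes, under the maximum photon number constraint that Wilde and Winter introduced for the pure-loss channel. The channel need not be Gaussian, its output space may be any separable Hilbert space, and its Holevo information need not be additive. If a code for $n$ uses of a $q$-mode channel employs at most $nN_S$ photons and has a rate $\Delta$ nats above capacity, then its success probability is at most $\exp(-n\min\{\Delta^2/(480\ell^2),\Delta/(10\ell)\})$, where $\ell=4q\ln(e+N_S/q)$. This exponent does not depend on the channel, and for $N_S\geq q$ and $\Delta<\ell/8$ it is the best such exponent up to an absolute constant factor. The bound extends to codes that exceed the photon cutoff with some probability, at the price of an additive term, and to broadcast channels with independent messages. Finally, for every single-receiver channel in this class, we determine the optimal trade-off between rate and average error under a mean photon number constraint.
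\end{abstract}

\section*{Introduction}

An optical transmitter prepares states of a few field modes in each time slot. The simplest model of what happens next is the pure-loss channel, a beamsplitter of transmissivity $\eta$ with vacuum at its other port. Real links also suffer from phase noise, fading and nonlinearities, which are not Gaussian effects. In this paper a \emph{bosonic channel} is therefore any completely positive trace-preserving map $\cN$ from the states of $q<\infty$ modes to the states of a separable Hilbert space $B$. We write $\hN$ for the total photon number of the $q$ input modes. Logarithms are natural.

A code for $n$ uses consists of states $\rho_1,\dots,\rho_M$, which may be entangled across the uses, and a decoding POVM $\{\Lambda_m\}$. Its rate and success probability are
\begin{equation}
R=\frac1n\ln M,\qquad \ps=\frac1M\sum_m\Tr\{\Lambda_m\,\cN^{\otimes n}(\rho_m)\}. \label{eq:code}
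\end{equation}
The classical capacity $C(N_S)$ is the supremum of the rates at which $\ps\to1$ is possible when the average codeword has mean photon number at most $nN_S$. For the pure-loss channel, $C(N_S)=g(\eta N_S)$, where $g(x)=(x+1)\ln(x+1)-x\ln x$ \cite{GGLMSY04}. For a general bosonic channel no single-letter formula is known.

A strong converse asserts that $\ps\to0$ at every rate above capacity. Wilde and Winter \cite{WW14} observed that this fails under the mean photon number constraint. They considered instead the quantity
\begin{equation}
\delta=1-\frac1M\sum_m\Tr\{\Pi_{nN_S}\rho_m\}, \label{eq:delta}
\end{equation}
where $\Pi_x$ projects onto the input states with at most $x$ photons in all $n$ uses together. Their \emph{maximum photon number constraint} is the requirement $\delta\to0$.\footnote{They round $nN_S$ up. To cover that convention, apply our results with $N_S+1/n$ in place of $N_S$. By concavity, this changes the capacity by $O(1/n)$.} Their main theorem is that, under this constraint, the pure-loss channel obeys the strong converse. The proof counts the dimension of the space in which the outputs essentially lie, and it succeeds because the capacity of this particular channel equals its maximal output entropy.

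Later work has enlarged the class of channels. Bardhan \textit{et al.}\ \cite{BGWW15} treated all phase-insensitive Gaussian channels. For these, Mahmood, Wagner and Wilde \cite{MWW26} have found the exact second-order term under constraints on the mean and variance of the photon number. Adesso, Lami and Giovannetti \cite{ALG26} proved an exponential strong converse under a photon cutoff for every single-mode Gaussian channel and for certain Gaussian models with correlated noise. In another direction, Cheng and Tomamichel \cite{CT26} proved the exponential strong converse for every finite-dimensional channel; see also Beigi and Tomamichel \cite{BT26}. References \cite{ALG26} and \cite{CT26} are the closest to the present work. The first relies on Gaussian structure. The second has no energy constraint, and its estimates grow with the dimensions of the output and the environment. To our knowledge, the strong converse for general bosonic channels has remained open.

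\section*{Summary of results}

For $N_S>0$ and $\Delta>0$, define
\begin{equation}
\ell=4q\ln\left(e+\frac{N_S}{q}\right),\qquad
E(\Delta)=\min\left\{\frac{\Delta^2}{480\,\ell^2},\ \frac{\Delta}{10\,\ell}\right\}. \label{eq:exponent}
\end{equation}

\begin{enumerate}
\item For every bosonic channel and every $n$, every code of rate $C(N_S)+\Delta$ satisfies
\begin{equation}
\sqrt{\ps}\leq\sqrt{\delta}+e^{-nE(\Delta)/2} \label{eq:main}
\end{equation}
(Theorem~\ref{thm:main} in Section~\ref{sec:main}). Thus the strong converse of \cite{WW14} holds for all bosonic channels, with an exponent that depends only on $q$, $N_S$ and $\Delta$.

\item The theorem also covers any finite number of receivers with independent messages. Under the maximum photon number constraint, it gives a strong converse for the whole capacity region of every bosonic broadcast channel, including the pure-loss broadcast channel.

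\item As a bound valid for all channels, (\ref{eq:main}) is nearly optimal (Section~\ref{sec:limits}). The term $\sqrt\delta$ cannot be reduced, and for $N_S\geq q$ and $\Delta<\ell/8$ the exponent cannot be raised above $80\Delta^2/\ell^2$.

\item The maximum photon number constraint does not lower the capacity. Under the mean constraint alone, the largest rate of a single-receiver bosonic channel at average error $\varepsilon\in(0,1)$ is $C(N_S/(1-\varepsilon))$ (Section~\ref{sec:codes}).
\end{enumerate}

We do not evaluate $C(N_S)$ for any new channel. For a particular Gaussian channel, arguments tailored to it can give much better constants than (\ref{eq:exponent}).

\section{Limits on a channel-independent strong converse}
\label{sec:limits}

We begin with two examples that show what a bound for all channels has to look like.

\subsection{The dependence on the weight above the cutoff}

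Take the pure-loss channel with $\eta>0$, any rate $R$, and any $x\in(0,1)$. Since $g$ is unbounded, there are reliable codes of rate $R$ at some large photon number. Following \cite{WW14}, replace each codeword by the mixture that has weight $x$ on that codeword and weight $1-x$ on the vacuum. The new codes have $\delta\leq x$ and $\liminf\ps\geq x$. So the first term in (\ref{eq:main}) cannot be reduced.

\subsection{The dependence on the rate and the photon number}

Let $\mathcal{E}_p$ count the photons in each of the $q$ modes, deliver the counts with probability $p$, and deliver an erasure symbol otherwise. This is a classical erasure channel with an input cost. By Shannon's theorem its capacity is $ph$, where $h=q\,g(N_S/q)$, and it is achieved by number-state codewords with $\delta=0$. For $x\geq1$ we have $g(x)\geq\ln(2+2x)\geq\ln(e+x)$. Hence $h\geq\ell/4$ when $N_S\geq q$.

Assume $N_S\geq q$ and $0<\Delta<\ell/8$. Choose $p\in(\frac12+\frac\Delta h,1)$ with $4(p-\frac12)^2<5\Delta^2/h^2$. There are codes of rate $h/2+\Delta$ with $\delta=0$ whose success probability $p_n$ on $\mathcal{E}_p$ tends to one. Use them on $\mathcal{E}_{1/2}$, whose capacity is $h/2$. With $d$ the binary relative entropy, data processing gives
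\[
p_n\ln\frac1{\ps}-\ln2\leq d(p_n\|\ps)\leq n\,d(p\|\tfrac12)\leq4n(p-\tfrac12)^2 .
\]
Therefore $\ps\geq\exp(-80n\Delta^2/\ell^2)$ for all large $n$.

\section{Strong converse for all bosonic channels}
\label{sec:main}

It costs little to treat $J\geq1$ receivers at once. Let $B=B_1\otimes\cdots\otimes B_J$. A message is a tuple $m=(m_1,\dots,m_J)$ with $m_j\in\{1,\dots,M_j\}$, and receiver $j$ measures $B_j^n$ with a POVM $\{\Lambda^j_v\}_v$. We put
\[
R_j=\frac1n\ln M_j,\qquad M=\prod_jM_j,\qquad \Lambda_m=\bigotimes_j\Lambda^j_{m_j},
\]
and define $\ps$ and $\delta$ by (\ref{eq:code}) and (\ref{eq:delta}). The capacity region $\mathcal{C}(N)$ is the closure of the set of rate tuples at which $\ps\to1$ is possible when the average codeword has mean photon number at most $nN$. Fix a probability vector $w=(w_1,\dots,w_J)$ and let
\[
C_w(N)=\max\Big\{\sum_jw_jR_j:\ (R_1,\dots,R_J)\in\mathcal{C}(N)\Big\}.
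\]
Holevo's bound gives $C_w(N)\leq q\,g(N/q)$. The function $C_w$ is nondecreasing, and it is concave by time sharing. For $J=1$ it equals $C$.

Here is the idea of the proof. Let $\Phi$ be the adjoint of $\cN$, a unital completely positive map. The success probability is governed by $\Phi^{\otimes n}(\Lambda_m)$, whereas entropic quantities control $\Phi^{\otimes n}(\ln\Lambda_m)$. Jensen's inequality compares the two in the wrong direction. We reverse it, up to a small error, after adding a little noise to the decoder (Lemmas~\ref{lem:one} and \ref{lem:many}). Liu, van Handel and Verd\'u \cite{LHV20} introduced this use of reverse hypercontractivity for classical channels, and our noise map is modelled on theirs. Their method was carried over to product output states in \cite{BDR20,CDR19}. Our version is an operator inequality on the input space, so it applies to entangled codewords.

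The energy constraint causes a second difficulty. The photon number does not commute with $\Phi^{\otimes n}(\Lambda_m)$, and this produces an error term that is quadratic in the photon number, while the constraint controls only linear terms. We absorb it by showing that an optimal ensemble automatically has a bounded second moment of its cost in each use (Lemmas~\ref{lem:variance}--\ref{lem:moment}). The final step passes from the given code to new codewords and a new message distribution. It is in the spirit of \cite{AD76,TW20} and, for quantum channels, of \cite{CT26,BT26}.

We use the following standard facts \cite{Bhatia07}. The functions $\ln x$ and $x^t$, $0<t\leq1$, are operator monotone and operator concave. A unital completely positive map satisfies $\Phi(X^t)\leq\Phi(X)^t$ for $X\geq0$ (Jensen) and $\Phi(X)^2\leq\Phi(X^2)$ for Hermitian $X$ (Kadison). Identity operators and identity maps on spectator systems are omitted, and a subscript $i$ indicates action on the $i$th channel use.

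Fix $n$ and $N_S$. \emph{In Lemmas~\ref{lem:one}--\ref{lem:moment}, the input of each use is restricted to the span $A$ of the number states with at most $nN_S$ photons, $B$ is finite-dimensional, and every output state of $\cN^{\otimes n}$ is positive definite.} No constant will depend on these dimensions, and we remove the assumptions in the proof of the theorem.

Let $\gamma$ be the state on $A$ that is diagonal in the number basis, with weights proportional to $\prod_{c=1}^q[(a_c+1)(a_c+2)]^{-1}$ on $|a_1,\dots,a_q\rangle$. These numbers sum to at most one, so the inequality of arithmetic and geometric means gives $\gamma^{-2}\leq(2+\hN/q)^{4q}$. The function $x\mapsto(e+x/q)^{4q/\ell}$ is positive, increasing and concave, and it equals $e$ at $x=N_S$. Let $\alpha+\beta x$ be its tangent there. Then $\alpha,\beta>0$, and
\begin{equation}
G\equiv\alpha+\beta\hN\quad\text{satisfies}\quad\gamma^{-2}\leq G^\ell,\qquad\alpha+\beta N_S=e. \label{eq:G}
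\end{equation}

For a finite-dimensional system $Q$ and an operator $X$ on $BQ$, let $\bar X=\Tr_B\{\cN(\gamma)X\}$, an operator on $Q$. If $X\geq0$, then
\begin{equation}
\Phi(X)\leq G^\ell\otimes\bar X. \label{eq:dom}
\end{equation}
To see this, let $Y_{aa}\geq0$ be the diagonal blocks of $Y=\Phi(X)$ in the number basis. They satisfy $\sum_a\gamma_aY_{aa}=\bar X$. For a vector $x=\sum_a|a\rangle\otimes x_a$, the triangle and Cauchy--Schwarz inequalities give
\[
\|Y^{1/2}x\|\leq\sum_a\langle x_a,Y_{aa}x_a\rangle^{1/2}
\leq\sum_a\gamma_a^{1/2}\,\gamma_a^{-1}\langle x_a,\bar Xx_a\rangle^{1/2}
\leq\langle x,(\gamma^{-2}\otimes\bar X)x\rangle^{1/2}.
\]

Finally, fix $0<t\leq1/(5\ell)$ and put
\[
\theta=t\ell,\qquad s=17t,\qquad\nu=s^{-t},\qquad T(X)=X+s\bar X .
\]
Since $\ell\geq4$, we have $s<1$ and $1\leq\nu\leq e^{1/(17e)}<1.03$. The completely positive map $T$ is the noise that we add to the decoder.

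\begin{lemma}
\label{lem:one}
Let $X>0$ act on $BQ$, and let $Z=(X+s\bar X)^t$, $Z'=X^t$ and $Z_*=\bar X^t$. Then $Z'\leq Z$, $Z_*\leq\nu Z$, and
\begin{equation}
\Phi\big((Z-Z_*)Z^{-1}(Z-Z_*)\big)\leq8\nu\left[\tfrac1{17}\Phi(Z-Z')+\theta^2\,G\otimes Z_*\right]. \label{eq:one}
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from operator monotonicity. For the third, fix a state $\rho$ on $AQ$, let $\omega=\cN(\rho)$ and $V=(X+\bar X)^t$, and define the seminorm $\|Y\|_\omega=(\Tr\{\omega YV^{-1}Y\})^{1/2}$ on Hermitian operators.

Let $(X_1,X_2)$ be either $(X,\bar X)$ or $(\bar X,X)$. Put $V_y=(X_1+yX_2)^t$ and $z(y)=\Tr\{\omega V_y\}$, so that $V_1=V$ and $z$ is concave. For $0<y\leq y'$ we have $V_y\leq V_{y'}\leq(y'/y)^tV_y$. Hence the derivative in $y$ satisfies $0\leq\dot V_y\leq(t/y)V$ on $(0,1]$, which implies $\dot V_yV^{-1}\dot V_y\leq(t/y)\dot V_y$. Integrating,
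\begin{equation}
\|V-V_{y_0}\|_\omega\leq\int_{y_0}^1\sqrt{t\,z'(y)/y}\;dy\qquad(0\leq y_0\leq1). \label{eq:path}
\end{equation}

First take $(X_1,X_2)=(X,\bar X)$ and $y_0=s$. By concavity, $z'(y)\leq(z(s)-z(0))/s$ for $y\geq s$. Thus
\begin{equation}
\|V-Z\|_\omega^2\leq\frac{4t}{s}\big(z(s)-z(0)\big)=\frac4{17}\Tr\{\omega(Z-Z')\}. \label{eq:low}
\end{equation}

Next take $(X_1,X_2)=(\bar X,X)$ and $y_0=0$. For $x\geq0$ we have $(1+x)^t\leq(1+x^{1/\ell})^\theta\leq1+\theta x^{1/\ell}$. With Jensen's inequality and (\ref{eq:dom}), this gives
\[
\Phi(V_y)\leq(1+yG^\ell)^t\otimes Z_*\leq(1+\theta y^{1/\ell}G)\otimes Z_* .
\]
So $z(y)-z(0)\leq\theta y^{1/\ell}\xi$, where $\xi=\Tr\{\rho\,(G\otimes Z_*)\}$. Integration by parts yields
\[
\int_0^1y^{-\frac1{2\ell}}z'(y)\,dy=z(1)-z(0)+\frac1{2\ell}\int_0^1y^{-\frac1{2\ell}-1}\big(z(y)-z(0)\big)\,dy\leq2\theta\xi .
\]
The Cauchy--Schwarz inequality in (\ref{eq:path}) then gives
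\begin{equation}
\|V-Z_*\|_\omega^2\leq t\left(\int_0^1y^{\frac1{2\ell}-1}dy\right)2\theta\xi=4\theta^2\xi. \label{eq:high}
\end{equation}

Since $s<1$, we have $Z^{-1}\leq\nu V^{-1}$. The expectation in $\rho$ of the left side of (\ref{eq:one}) is therefore at most $\nu\|Z-Z_*\|_\omega^2\leq2\nu(\|V-Z\|_\omega^2+\|V-Z_*\|_\omega^2)$. Now apply (\ref{eq:low}) and (\ref{eq:high}), and recall that $\rho$ was arbitrary.
\end{proof}

Inequality (\ref{eq:one}) is preserved by completely positive maps acting on $Q$. This allows us to treat the channel uses one at a time.

\begin{lemma}
\label{lem:many}
Let $L$ be a Hermitian operator on $A$ that is diagonal in the number basis, let $L^{(n)}=\sum_iL_i$, and let $\zeta(x)=\min\{x^2/11,\,11/5\}$. For every $\Lambda>0$ on $B^n$,
\[
\ln\Big(e^{-L^{(n)}/2}\,\Phi^{\otimes n}(\Lambda^t)\,e^{-L^{(n)}/2}\Big)
\leq t\,\Phi^{\otimes n}\big(\ln T^{\otimes n}(\Lambda)\big)-\sum_{i=1}^n\big[L_i-17\theta^2G_i-\zeta(L_i)\big].
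\]
\end{lemma}

\begin{proof}
We start with two elementary inequalities. Let $\mathbb{E}$ denote the average over $u\in\mathbb{R}$ with the even probability density $\pi/(2\cosh^2\pi u)$. Its variance is $1/12$, and $\mathbb{E}\,e^{\ii ux}=\frac{x/2}{\sinh(x/2)}\geq0$. For $P,S>0$,
\begin{equation}
\ln\big(P^{1/2}SP^{1/2}\big)\leq\ln P+\mathbb{E}\,P^{\ii u}(S-1)P^{-\ii u}. \label{eq:tangent}
\end{equation}
This says that the operator concave function $\ln$ lies below its tangent at $P$, with the derivative written as in \cite{SBT17}. Indeed, in an eigenbasis of $P$, the derivative in the direction $P^{1/2}(S-1)P^{1/2}$ multiplies the $(c,d)$ entry of $S-1$ by $\sqrt{p_cp_d}\,(\ln p_c-\ln p_d)/(p_c-p_d)=\mathbb{E}\,(p_c/p_d)^{\ii u}$.

Second, if $b\geq1-\nu$ is Hermitian and $U$ is unitary, then
\begin{equation}
U(b-b^2)U^\dagger\leq b+\nu\,(2-U-U^\dagger). \label{eq:rotate}
\end{equation}
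Indeed, for a vector $x$, with $y=U^\dagger x$ and $z=y-x$,
\[
\langle x,bx\rangle=\langle y,by\rangle-2\operatorname{Re}\langle by,z\rangle+\langle z,bz\rangle
\geq\langle y,by\rangle-\|by\|^2-\nu\|z\|^2 .
\]

Now let $\Psi(X)=e^{-L/2}\Phi(X)e^{-L/2}$. For $0\leq i\leq n$, define
\[
\Omega_i=\Psi_1\cdots\Psi_i\big[(T_{i+1}\cdots T_n\Lambda)^t\big],
\]
a positive definite operator on the first $i$ inputs and the last $n-i$ outputs. We claim that
\begin{equation}
\ln\Omega_i\leq\Phi_i(\ln\Omega_{i-1})-L_i+17\theta^2G_i+\zeta(L_i). \label{eq:step}
\end{equation}
The lemma follows on applying $\Phi_{i+1}\cdots\Phi_n$ to (\ref{eq:step}) and summing over $i$.

Apply Lemma~\ref{lem:one} to $X=T_{i+1}\cdots T_n\Lambda$, with $Q$ consisting of all outputs except the $i$th. Then apply $\Theta=\Psi_1\cdots\Psi_{i-1}$ to its three conclusions. This map commutes with $\Phi_i$. It also satisfies $\Theta(Y)\Theta(Z)^{-1}\Theta(Y)\leq\Theta(YZ^{-1}Y)$ for Hermitian $Y$, as one sees by applying it to the positive block matrix $\left(\begin{smallmatrix}Z&Y\\Y&YZ^{-1}Y\end{smallmatrix}\right)$. Hence all three conclusions hold for $\Theta(Z)$, $\Theta(Z')$ and $\Theta(Z_*)$, which from now on we call $Z$, $Z'$ and $Z_*$. In this notation $\Omega_{i-1}=Z$ and $\Omega_i=\Psi_i(Z')$, and $Z_*>0$ acts trivially on the $i$th use. In particular, functions of $Z_*$ can be moved in and out of $\Phi_i$, and they commute with $L_i$ and $G_i$.

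Let $S=Z_*^{-1/2}ZZ_*^{-1/2}$ and $S'=Z_*^{-1/2}Z'Z_*^{-1/2}$, and put
\[
a=\Phi_i(S')-1,\qquad b=1-\Phi_i(S^{-1}),\qquad\Gamma=\Phi_i(S+S^{-1}-2).
\]
The three conclusions become
\[
S'\leq S,\qquad S^{-1}\leq\nu,\qquad\Gamma\leq8\nu\left[\tfrac1{17}\Phi_i(S-S')+\theta^2G_i\right].
\]
Thus $b\geq1-\nu$, and Kadison's inequality gives $b^2\leq\Phi_i\big(S^{-1}(S+S^{-1}-2)\big)\leq\nu\Gamma$. Since $a-b=\Gamma-\Phi_i(S-S')$ and $8\nu(1+\nu)<17$, we obtain
\begin{equation}
a-b+b^2\leq(1+\nu)\Gamma-\Phi_i(S-S')\leq17\theta^2G_i. \label{eq:ab}
\end{equation}

Write $a_u=Z_*^{\ii u}aZ_*^{-\ii u}$ and $b_u=Z_*^{\ii u}bZ_*^{-\ii u}$. Applying (\ref{eq:tangent}) to $Z^{-1}=Z_*^{-1/2}S^{-1}Z_*^{-1/2}$, and then applying $\Phi_i$, gives
\begin{equation}
\ln Z_*+\mathbb{E}\,b_u\leq\Phi_i(\ln\Omega_{i-1}). \label{eq:lower}
\end{equation}
On the other hand, $\Omega_i=P^{1/2}\Phi_i(S')P^{1/2}$ with $P=e^{-L_i}Z_*$. Therefore
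\begin{align*}
\ln\Omega_i&\leq\ln Z_*-L_i+\mathbb{E}\,e^{-\ii uL_i}a_ue^{\ii uL_i}\\
&\leq\ln Z_*-L_i+17\theta^2G_i+\mathbb{E}\,e^{-\ii uL_i}(b_u-b_u^2)e^{\ii uL_i}\\
&\leq\ln Z_*-L_i+17\theta^2G_i+\mathbb{E}\,b_u+\nu\,\mathbb{E}\,(2-2\cos uL_i).
\end{align*}
The first inequality is (\ref{eq:tangent}). The second uses (\ref{eq:ab}) and the fact that $G$ commutes with $L$. The third is (\ref{eq:rotate}). Finally, $\nu\,\mathbb{E}\,(2-2\cos ux)\leq\nu\min\{x^2/12,2\}\leq\zeta(x)$. Together with (\ref{eq:lower}), this proves (\ref{eq:step}).
\end{proof}

It remains to deal with the term $\zeta(L_i)$. The next lemma is an energy-weighted version of a familiar bound on the variance of the information density; compare \cite{DF19}.

\begin{lemma}
\label{lem:variance}
Let $\mathcal{M}$ be a channel from $A$ to a finite-dimensional system, and let $\rho$ be a state on $AQ$. If $\omega=\mathcal{M}(\rho)$ and $\tau=\mathcal{M}(\gamma)\otimes\rho_Q$ are positive definite, then
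\[
\Tr\{\omega(\ln\omega-\ln\tau)^2\}\leq\ell(\ell+1)\big(\Tr\{G\rho_A\}-1\big).
\]
\end{lemma}

\begin{proof}
Let $r=1/(\ell+1)$. Expanding in eigenbases of $\omega$ and $\tau$ and using $x^2\leq e^x+e^{-x}-2$, we find
\[
r^2\Tr\{\omega(\ln\omega-\ln\tau)^2\}\leq\Tr\{\omega^{1+r}\tau^{-r}\}+\Tr\{\omega^{1-r}\tau^{r}\}-2
\leq\Tr\{\omega^{1+r}\tau^{-r}\}-1 .
\]
For $0<r\leq1$, the quantity $\Tr\{\omega^{1+r}\tau^{-r}\}$ does not increase when a channel is applied to both arguments \cite{Petz86}. Let $\psi$ on $AQQ'$ purify $\rho$, take inverses on supports, and put $p_a=\langle a|\rho_A|a\rangle$. Then
\begin{align*}
\Tr\{\omega^{1+r}\tau^{-r}\}&\leq\langle\psi|\gamma^{-r}\otimes\psi_{QQ'}^{-r}|\psi\rangle=\Tr\{\gamma^{-r}\rho_A^{1-r}\}\\
&\leq\sum_a\gamma_a^{-r}p_a^{1-r}=\sum_a\big(p_a\gamma_a^{-2/\ell}\big)^{1-r}\gamma_a^r
\leq(1-r)\Tr\{G\rho_A\}+r .
\end{align*}
The second inequality uses concavity of $x^{1-r}$. The last uses the weighted inequality of arithmetic and geometric means and (\ref{eq:G}). Since $(1-r)/r^2=\ell(\ell+1)$, the lemma follows.
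\end{proof}

An \emph{ensemble} assigns a probability $P(m)$ and an input state for $n$ uses to each message tuple $m$. We write $W=(W_1,\dots,W_J)$ for the random message, and $\langle\cdot\rangle$ for expectation in the average input state. Let $k\geq0$ be an operator on $A$ with smallest eigenvalue zero, which we regard as a cost. Define
\begin{equation}
\mathcal{I}=H(W)-\sum_jw_jH(W_j|B_j^n),\qquad F=\max\Big\{\mathcal{I}-\sum_i\langle k_i\rangle\Big\}, \label{eq:F}
\end{equation}
where $H$ is the von Neumann entropy. The maximum is over ensembles on $A^n$ for the given message set, and it exists by compactness. For one receiver, $\mathcal{I}$ is the Holevo information.

\begin{lemma}
\label{lem:gibbs}
Fix a subset of the channel uses. For each $j$, let $\tau^j_1,\dots,\tau^j_{M_j}$ be operators on receiver $j$'s outputs from these uses, each positive definite or zero, with nonzero sum $\tau^j$. For each $m$ such that all $\tau^j_{m_j}$ are nonzero, put
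\[
S_m=\sum_jw_j\big(\ln\tau^j_{m_j}-\ln\tau^j\big),\qquad c_m=\lambda_{\max}\Big(\Phi^{\otimes n}(S_m)-\sum_ik_i\Big).
\]
Then $\sum_me^{c_m}\leq e^F$, where the sum is over these $m$.
\end{lemma}

\begin{proof}
Consider the ensemble with $P(m)\propto e^{c_m}$ whose $m$th state is an eigenvector attaining $c_m$. Let $\omega^j_v$ be receiver $j$'s state on the chosen uses given $W_j=v$, multiplied by $\Pr\{W_j=v\}$, and let $\omega^j=\sum_v\omega^j_v$. Data processing for the relative entropy gives $\sum_vD(\omega^j_v\|\tau^j_v)\geq D(\omega^j\|\tau^j)$. Conditioning on the remaining outputs does not increase entropy, so
\[
-H(W_j|B_j^n)\geq\sum_v\Tr\{\omega^j_v(\ln\omega^j_v-\ln\omega^j)\}\geq\sum_v\Tr\{\omega^j_v(\ln\tau^j_v-\ln\tau^j)\}.
\]
Hence $F\geq H(W)+\sum_mP(m)c_m=\ln\sum_me^{c_m}$.
\end{proof}

\begin{lemma}
\label{lem:moment}
Every ensemble attaining the maximum in (\ref{eq:F}) satisfies $\langle k_i^2\rangle\leq(2\ell+1)^2\langle G_i\rangle$ for each $i$.
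\end{lemma}

\begin{proof}
Let $\{P(m),\rho_m\}$ be a maximizer. Sums over $m$ below run over the support of $P$. Let $\tau^j_v$ be the state of $B_j^n$ given $W_j=v$, multiplied by $\Pr\{W_j=v\}$, and define $S_m$ and $c_m$ as in Lemma~\ref{lem:gibbs}. With $k^{(n)}=\sum_ik_i$,
\begin{align*}
F&=\sum_mP(m)\Big[\Tr\big\{\rho_m\big(\Phi^{\otimes n}(S_m)-k^{(n)}\big)\big\}-\ln P(m)\Big]\\
&\leq\sum_mP(m)\big[c_m-\ln P(m)\big]\leq\ln\sum_me^{c_m}\leq F .
\end{align*}
Equality holds throughout. This gives optimality conditions of the kind found in \cite{SW01}:
\begin{equation}
P(m)=e^{c_m-F},\qquad\big(\Phi^{\otimes n}(S_m)-k^{(n)}-c_m\big)\rho_m=0. \label{eq:opt}
\end{equation}

Fix $i$. Let $\hat\tau^j_v$ be $\tau^j_v$ with the $i$th output traced out, and let $\hat\tau^j$, $\hat S_m$ and $\hat c_m$ be the corresponding quantities. By Lemma~\ref{lem:gibbs} and (\ref{eq:opt}), $\sum_mP(m)e^{\hat c_m-c_m}\leq1$. Since $x_+^2\leq e^x$, where $x_+=\max\{x,0\}$, it follows that
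\begin{equation}
\sum_mP(m)(\hat c_m-c_m)_+^2\leq1. \label{eq:cc}
\end{equation}
The operator $O_m=\Phi^{\otimes n}(\hat S_m)-(k^{(n)}-k_i)-\hat c_m$ acts trivially on the $i$th input. Because the smallest eigenvalue of $k$ is zero, $O_m\leq0$, and hence $k_iO_m\leq0$. The second equation in (\ref{eq:opt}) can be written as
\[
k_i\rho_m=\big(\Phi^{\otimes n}(S_m-\hat S_m)+O_m+\hat c_m-c_m\big)\rho_m .
\]
Multiply by $k_i$ on the left, take the trace, average over $m$, and drop the nonpositive term containing $O_m$. The Cauchy--Schwarz and Kadison inequalities and (\ref{eq:cc}) then give
\begin{equation}
\langle k_i^2\rangle^{1/2}\leq\Big(\sum_mP(m)\Tr\big\{\cN^{\otimes n}(\rho_m)(S_m-\hat S_m)^2\big\}\Big)^{1/2}+1. \label{eq:virial}
\end{equation}

Let $\sigma^j$ be the marginal of $\cN(\gamma)$ on $B_j$, placed at the $i$th use. We have
\[
S_m-\hat S_m=\sum_jw_j\Big(\big[\ln\tau^j_{m_j}-\ln(\sigma^j\otimes\hat\tau^j_{m_j})\big]-\big[\ln\tau^j-\ln(\sigma^j\otimes\hat\tau^j)\big]\Big).
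\]
Apply Lemma~\ref{lem:variance} to the channel from the $i$th input to receiver $j$. For the second square bracket, let $Q$ consist of that receiver's other outputs. For the first, let $Q$ also contain $W_j$, restricted to its support. In both cases the mean square of the bracket is at most $\ell(\ell+1)(\langle G_i\rangle-1)$. The triangle inequality in (\ref{eq:virial}), followed by the Cauchy--Schwarz inequality, gives
\[
\langle k_i^2\rangle^{1/2}\leq2\sqrt{\ell(\ell+1)}\sqrt{\langle G_i\rangle-1}+1\leq\sqrt{4\ell(\ell+1)+1}\,\sqrt{\langle G_i\rangle},
\]
which is the claim.
\end{proof}

The last ingredient relates $\mathcal{I}$ to the capacity. It is a standard coding argument of Marton's type \cite{Marton79}, which we give in the appendix. From here on, $\cN$ is again an arbitrary bosonic channel.

\begin{lemma}
\label{lem:coding}
Consider an ensemble for $n$ uses with $\sum_i\langle\hN_i\rangle<nN$. For each $j$, let $\tilde B_j$ be a finite-dimensional system obtained by applying a channel to $B_j^n$. Then the tuple
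\[
r_j=\frac1n\big[\ln M_j-\ln M+H(W)-H(W_j|\tilde B_j)\big]_+
\]
belongs to $\mathcal{C}(N)$. Moreover, it is approached by codes that also satisfy the maximum photon number constraint with parameter $N$.
\end{lemma}

We can now prove the main result.

\begin{theorem}[Strong converse]
\label{thm:main}
Let $\cN$ be any channel from $q$ bosonic modes to $J\geq1$ receivers with separable Hilbert spaces. Let $N_S>0$ and $n\geq1$, and let $w$ be a probability vector. Every code for $n$ uses with
\[
\Delta\equiv\sum_jw_jR_j-C_w(N_S)>0
\]
satisfies
\[
\sqrt{\ps}\leq\sqrt\delta+e^{-nE(\Delta)/2},
\]
with $\delta$ as in (\ref{eq:delta}) and $E$ as in (\ref{eq:exponent}). Consequently, if $\delta\to0$, then $\ps\to0$ at every fixed rate tuple outside $\mathcal{C}(N_S)$. For one receiver, this means every rate above $C(N_S)$.
\end{theorem}

\begin{proof}
We first reduce to $\delta=0$; similar projections are used in \cite{WW14,ALG26}. We have
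\[
\ps=\frac1M\sum_m\big\|\Phi^{\otimes n}(\Lambda_m)^{1/2}\rho_m^{1/2}\big\|_2^2 .
\]
Insert $\Pi+(1-\Pi)$, with $\Pi=\Pi_{nN_S}$, between the two factors. The triangle inequality gives $\sqrt{\ps}\leq\sqrt{p'}+\sqrt\delta$, where $p'$ is the success probability with the subnormalized codewords $\Pi\rho_m\Pi$. Normalizing them, and replacing any that vanish by the vacuum, does not decrease $p'$. It therefore suffices to prove, for codes with $\delta=0$, that
\begin{equation}
\ps\leq\exp\big(-n(t\Delta-120\,t^2\ell^2)\big)\qquad\text{for all }0<t\leq\frac1{5\ell}. \label{eq:tbound}
\end{equation}
Indeed, the choice $t=\Delta/(240\ell^2)$ for $\Delta\leq48\ell$, and $t=1/(5\ell)$ otherwise, gives $\ps\leq e^{-nE(\Delta)}$.

Next we reduce to finite dimensions. The codewords are now supported on $A^n$. For each receiver choose nonzero finite-rank projectors $P_d$ increasing to the identity, let $\pi_d=P_d/\Tr P_d$, and process each of that receiver's outputs with the channel
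\[
\omega\mapsto\left(1-\tfrac1d\right)\big[P_d\,\omega P_d+\Tr\{(1-P_d)\omega\}\,\pi_d\big]+\tfrac1d\Tr\{\omega\}\,\pi_d .
\]
Compress the receiver's POVM to the range of $P_d^{\otimes n}$, and mix it with a uniform guess with weight $1/d$. As $d\to\infty$, the processed outputs converge in trace norm to the original ones, so the success probability converges to $\ps$. It thus suffices to prove (\ref{eq:tbound}) for the processed channel and decoders, with $\Delta$ still defined through the function $C_w$ of the original channel. We keep the notation $\cN$, $\Phi$, $B_j$, $\Lambda^j_v$ for the processed objects. The assumptions of Lemmas~\ref{lem:one}--\ref{lem:moment} now hold, and every $\Lambda^j_v$ is positive definite.

Since $C_w$ is concave and nondecreasing, there is $\mu\geq0$ with $C_w(N)\leq C_w(N_S)+\mu(N-N_S)$ for all $N>0$. Apply Lemma~\ref{lem:coding} to the original channel, with $\tilde B_j$ the processed outputs, and let $N$ decrease to $\frac1n\sum_i\langle\hN_i\rangle$. This shows that every ensemble on $A^n$ satisfies
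\begin{equation}
\mathcal{I}\leq\ln M-n\Delta+\mu\sum_i\big(\langle\hN_i\rangle-N_S\big). \label{eq:weak}
\end{equation}

Define $k\geq0$ and $L$, as functions of $\hN$, by
\begin{equation}
k+5tk^2=(\mu+26\,t\ell^2\beta)\hN,\qquad L=(t\mu+43\,\theta^2\beta)\hN. \label{eq:kL}
\end{equation}
The cost $k$ vanishes on the vacuum. Since $5(2\ell+1)^2\leq26\ell^2$ for $\ell\geq4$, Lemma~\ref{lem:moment} shows that a maximizer in (\ref{eq:F}) obeys
\[
\langle\mu\hN_i-k_i\rangle=5t\langle k_i^2\rangle-26\,t\ell^2\beta\langle\hN_i\rangle\leq26\,t\ell^2\alpha .
\]
Combining this with (\ref{eq:weak}) gives
\begin{equation}
F\leq\ln M-n\Delta-n\mu N_S+26\,nt\ell^2\alpha. \label{eq:Fbound}
\end{equation}

Put $\kappa=tk$. By (\ref{eq:kL}), $L=\kappa+5\kappa^2+17\theta^2\beta\hN$ and $0\leq L\leq\frac{43}{26}(\kappa+5\kappa^2)$. We check on each eigenspace of $\hN$ that $\zeta(L)\leq5\kappa^2$. If $\kappa\geq2/3$, then $5\kappa^2>11/5$. If $\kappa\leq2/3$, then $L\leq43\kappa/6$, so that $L^2/11\leq5\kappa^2$. It follows that
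\begin{equation}
L-17\theta^2G-\zeta(L)\geq tk-17\theta^2\alpha. \label{eq:absorb}
\end{equation}

Now apply Lemma~\ref{lem:gibbs} to the operators $\tau^j_v=T^{\otimes n}(\Lambda^j_v)$. They act only on $B_j^n$, and $\sum_v\tau^j_v=(1+s)^n$. Since $T^{\otimes n}(\Lambda_m)\leq\tau^j_{m_j}$ for every $j$, we have $\ln T^{\otimes n}(\Lambda_m)\leq S_m+ns$. Lemma~\ref{lem:many} and (\ref{eq:absorb}) then give
\[
\ln\Big(e^{-L^{(n)}/2}\,\Phi^{\otimes n}(\Lambda_m^t)\,e^{-L^{(n)}/2}\Big)\leq tc_m+17nt^2+17n\theta^2\alpha .
\]
The right side is a scalar, so we may exponentiate. Using $\Lambda_m\leq\Lambda_m^t$, we obtain
\[
\Phi^{\otimes n}(\Lambda_m)\leq\exp\big(tc_m+17nt^2+17n\theta^2\alpha\big)\,e^{L^{(n)}} .
\]
On the range of $\Pi_{nN_S}$, which contains the supports of the codewords, $L^{(n)}\leq nN_S(t\mu+43\theta^2\beta)$. By concavity of $x^t$ and Lemma~\ref{lem:gibbs}, $\frac1M\sum_me^{tc_m}\leq(e^F/M)^t$. Hence
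\begin{align*}
\ln\ps&\leq t(F-\ln M)+17nt^2+17n\theta^2\alpha+nN_S(t\mu+43\theta^2\beta)\\
&\leq-nt\Delta+17nt^2+43n\theta^2(\alpha+\beta N_S)\\
&\leq-nt\Delta+120\,nt^2\ell^2 .
\end{align*}
The second inequality is (\ref{eq:Fbound}). The third uses $\alpha+\beta N_S=e$, $\ell\geq4$ and $43e+17/16<120$. This proves (\ref{eq:tbound}).

For the last assertion, $\mathcal{C}(N_S)$ is compact, convex, and closed under lowering rates. Every rate tuple outside it therefore has $\Delta>0$ for some probability vector $w$.
\end{proof}

\begin{remark}
For one receiver, suppose that $\ps>\delta$, and put $\lambda=-2\ln(\sqrt{\ps}-\sqrt\delta)$. The theorem gives
\[
\ln M\leq nC(N_S)+22\,\ell\sqrt{n\lambda}+10\,\ell\lambda .
\]
So, at a fixed error probability below one and with $\delta\to0$, no bosonic channel carries more than $nC(N_S)+O(\sqrt n)$ nats.
\end{remark}

\begin{remark}
In the pure-loss broadcast channel, the two outputs of a beamsplitter of transmissivity $\eta>1/2$ go to different receivers. Guha, Shapiro and Erkmen \cite{GSE07} identified its capacity region as the union over $x\in[0,1]$ of the sets
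\[
R_1\leq g(\eta xN_S),\qquad R_2\leq g((1-\eta)N_S)-g((1-\eta)xN_S),
\]
assuming a minimum output entropy conjecture. The preprint \cite{EPnI26} removes this assumption. Theorem~\ref{thm:main} gives the strong converse for the capacity region of this channel independently of that work, which is needed only for the explicit formula.
\end{remark}

\section{Codes meeting the constraint, and the rate-error trade-off}
\label{sec:codes}

Theorem~\ref{thm:main} identifies the exact threshold, because the maximum photon number constraint costs nothing in rate. To see this, take a reliable sequence of codes under the mean constraint. Append one use in the vacuum state to each code, so that its mean photon number per use is strictly below $N_S$. Apply Lemma~\ref{lem:coding} with uniform $W$ and with $\tilde B_j$ the message decoded by receiver $j$. By Fano's inequality, the rates $r_j$ approach those of the original codes. Hence every point of $\mathcal{C}(N_S)$ is approached by codes with $\ps\to1$ and $\delta\to0$.

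The theorem also determines what happens under the mean constraint alone. Wilde and Winter \cite{WW14} showed that the rate $g(\eta N_S/(1-\varepsilon))$ is achievable at error $\varepsilon$ on the pure-loss channel, and they left its optimality open. Adesso, Lami and Giovannetti \cite{ALG26} deduced the optimal trade-off for single-mode Gaussian channels from their cutoff converse. The same deduction now applies in general.

\begin{corollary}
Consider any bosonic channel with one receiver, and let $N_S>0$ and $0<\varepsilon<1$. Among codes whose average codeword has mean photon number at most $nN_S$, the supremum of the rates with $\liminf\ps\geq1-\varepsilon$ is $C(N_S/(1-\varepsilon))$.
\end{corollary}

\begin{proof}
For achievability, take reliable codes at mean photon number $N_S/(1-\varepsilon)$, and mix each codeword with the vacuum, giving the vacuum weight $\varepsilon$. For the converse, let $R>C(N_S/(1-\varepsilon))$. The concave function $C$ is continuous on $(0,\infty)$, so $R>C(N')$ for some $N'>N_S/(1-\varepsilon)$. By Markov's inequality, the weight above the cutoff $nN'$ is at most $N_S/N'$. Theorem~\ref{thm:main}, applied with $N'$, gives $\limsup\ps\leq N_S/N'<1-\varepsilon$.
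\end{proof}

\section{Conclusion}

Under a maximum photon number constraint, the strong converse for classical communication holds for every memoryless channel with finitely many input modes, with one receiver or with several receivers and independent messages. The proof uses no property of the noise. It rests on an operator form of reverse hypercontractivity, which controls entangled codewords, and on a second-moment bound for optimal ensembles, which controls coherence between photon numbers. Near capacity, and for at least one photon per mode, the resulting exponent has the best order that a channel-independent bound can have. We have not tried to optimize the constants. The best universal constant remains open, as does the case of input Hamiltonians whose number of levels grows faster than polynomially with the energy.

\section*{Appendix}

We prove Lemma~\ref{lem:coding}. Let $W^K$ consist of $K$ independent copies of $W$. A \emph{random binning at rate $r$} assigns to each sequence an independent uniform index from a set of size $\lceil e^{Kr}\rceil$. We use two known facts, in which the limits are as $K\to\infty$ and hold in expectation over the binning.
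\begin{enumerate}
\item If $W_j^K$ is binned at a rate above $H(W_j|\tilde B_j)$, then it can be recovered from its index and the $K$ copies of $\tilde B_j$ with error probability tending to zero \cite{DW03,RR12}.
\item Suppose that the sequences $W_j^K$ are binned independently, and that for every nonempty set $\mathcal{S}$ of the binned components the rates sum over $\mathcal{S}$ to less than $H(W_{\mathcal{S}})$. Then the total variation distance between the joint law of the indices and the uniform law tends to zero \cite[Theorem~1]{YAG14}.
\end{enumerate}

Receivers with $r_j=0$ get no message. For each of the others, bin $W_j^K$ twice, independently: to an index $f_j$ at rate $H(W_j|\tilde B_j)+\epsilon$, and to an index $v_j$ at rate $nr_j-2\epsilon$, where $\epsilon>0$ is small. For a nonempty set $\mathcal{S}$ of these receivers, the total rate is
\[
\sum_{j\in\mathcal{S}}\big[\ln M_j-(\ln M-H(W))-\epsilon\big]<H(W)-\sum_{j\notin\mathcal{S}}\ln M_j\leq H(W_{\mathcal{S}}),
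\]
because $\ln M-H(W)\geq0$. Both facts apply, and we fix binnings for which both conclusions hold.

Suppose first that $W^K$ is drawn from $P^K$, that the tensor product of the corresponding $K$ ensemble states is sent, and that the receivers know $f=(f_j)_j$. By the first fact, all receivers recover their indices $v_j$ with probability tending to one. Since $\sum_i\langle\hN_i\rangle<nN$, the weak law of large numbers shows that two further probabilities tend to zero. One is the probability that the chosen state has mean photon number above $KnN$. The other is the probability that a photon count on the average input exceeds $KnN$.

Now draw $(f,v)$ uniformly instead, and let the sender draw $W^K$ from its conditional law given these indices. If this law is undefined, or if the resulting state has mean photon number above $KnN$, the sender transmits the vacuum. By the second fact, the decoding error and the weight above the cutoff still tend to zero. Fix a value of $f$ for which their sum is at most its average. This gives a code for $Kn$ uses, with uniform message $v$, that satisfies both photon number constraints and has rates at least $r_j-2\epsilon/n$. Other blocklengths are handled by padding with the vacuum. Letting $\epsilon\to0$ completes the proof.

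\end{document}
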